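# Tight Bounds on Pure Dynamic Programming for Polytree Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal Bayesian network on $n$ variables can be found by dynamic programming with $O(n^2 2^n)$ maximizations and additions. For polytrees of constant in-degree, Harviainen, Sommer, and Sorge recently obtained the bound $O((2+\epsilon)^n)$, where the $\epsilon$ absorbs a factor $n^{O(\log n)}$. We prove that no pure dynamic program, that is, no $(\max,+)$ circuit, can avoid this factor, even at in-degree two. More generally, for every in-degree bound $2\le k\le n^{1/25}$, the smallest such circuit has size $2^n n^{\Theta(k\log n/\log k)}$. Without an in-degree bound, and with all parent sets given as inputs, the size is $3^{n+o(n)}$. The lower bounds rely on no complexity assumption, but they apply only to this model of computation.

## 1 Introduction

In score-based structure learning, each variable has a local score for each candidate parent set, and we seek a directed acyclic graph (DAG) of maximum total score. A *polytree* is a DAG that has no cycles even when the directions of its arcs are ignored. Polytrees allow efficient inference, but learning them is NP-hard already at in-degree two (Dasgupta, 1999).

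Exact algorithms for polytrees have been slower than those for unrestricted DAGs, where $O(n^22^n)$ operations suffice (Silander & Myllymäki, 2006). Grüttemeier et al. (2021) learn an optimal polytree in time $3^n|\mathcal I|^{O(1)}$, where $|\mathcal I|$ is the input size. Harviainen et al. (2026) lower the base to $2+\epsilon$ for any constant in-degree bound $k$. They traverse a polytree so that only $O(k\log n)$ discovered nodes are waiting for their parent sets at any time. Remembering these nodes gives $2^n n^{O(k\log n)}$ states. They also show that the base cannot go below $2$ under the Set Cover Conjecture.

This leaves open whether a better recurrence could drop the waiting nodes and use $2^n n^{O(1)}$ operations, as for DAGs. We show that it cannot. Our result covers all *pure* dynamic programs, those that combine scores by maximization and addition in a pattern that does not depend on the score values. All three algorithms above are of this kind.

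Already for $k=2$, where the input consists of $O(n^3)$ scores, a pure dynamic program needs $2^n n^{\Omega(\log n)}$ operations. Hence, for every constant $k\ge2$, the bound of Harviainen et al. is optimal in this model up to the constant in the exponent of $n$. For growing $k$, their exponent can be improved by a factor of order $\log k$, and by no more as long as $k\le n^{1/25}$. Table 1 lists the bounds. Our main result is Theorem 5.2.

**Table 1.** Number of operations in pure dynamic programming when all parent sets of the permitted sizes are inputs.

| Structure | In-degree | Operations | Reference |
|---|---|---|---|
| DAG | any | $O(n^22^n)$ | Silander & Myllymäki (2006) |
| Polytree | $k$ | $2^n n^{O(k\log n)}$ | Harviainen et al. (2026) |
| Polytree | $2\le k<n$ | $2^n n^{O(k\log_k n)}$ | Theorem 3.1 |
| Polytree | $2\le k\le n^{1/25}$ | $2^n n^{\Omega(k\log_k n)}$ | Theorem 5.2 |
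| Polytree | unbounded | $3^{n+o(n)}$, tight | Theorems 3.1 and 5.1 |

The main bound exceeds the number of node subsets, so it is not enough to show that every subset needs a state. We must show that states also remember many individual nodes, while losing almost nothing in the factor $2^n$. Our hard polytrees consist of a long path with small, highly branching trees attached at regular intervals. A computation that passes the halfway point in small steps either has the path broken into many pieces or has to work through one of the attached trees. We show that a state of either kind is useful for very few polytrees, and that the same holds for a large step.

**Related work.** Pure dynamic programs are formalized as tropical circuits; see Jukna (2023). Jerrum and Snir (1982) proved tight bounds for Hamiltonian cycles and a bound $2^{\Omega(n)}$ for directed spanning trees. Later work treats undirected spanning trees (Jukna & Seiwert, 2019), graphs of bounded pathwidth (Kluk & Nederlof, 2025), and circuits with scalar multiplication (Hertrich & Stargalla, 2026). From this literature we take the method of exchanging partial solutions at a gate and looking for a cycle. The cost of certifying that two partial solutions form no short cycle was also studied by Raz and Spieker (1995). Bounds for spanning trees cannot give our result, since those problems have circuits of size $2^nn^{O(1)}$.

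Hrubeš and Yehudayoff (2016) used the boundaries of subsets of a binary tree to prove an $n^{\Omega(\log n)}$ bound for monotone branching programs, a more restricted model than circuits. Our Lemma 4.1 is a version of the classical cutwidth bound for complete trees (see Lengauer, 1982). On the algorithmic side, Fomin et al. (2012) use small separators of trees to find degree-constrained spanning trees in time $2^{n+o(n)}$.

## 2 Preliminaries

Let $V$ be a set of $n$ nodes, and write $D_v$ for the parent set of $v$ in a directed graph $D$. The *head* of an arc $u\to v$ is $v$. As usual, scores are normalized so that $f_v(\emptyset)=0$.

> **Polytree Learning with in-degree $k$ (PT$_\le$)**
> *Instance:* A score $f_v(P)$ for each $v\in V$ and $P\subseteq V\setminus\{v\}$ with $1\le|P|\le k$.
> *Question:* The maximum of $\sum_v f_v(D_v)$ over polytrees $D$ of in-degree at most $k$.

A *circuit* is an acyclic network of gates with one output gate. Each source gate holds a variable $f_v(P)$ or a real constant. Every other gate computes the maximum or the sum of two inputs. Let $C(n,k)$ be the least number of gates in a circuit that solves PT$_\le$ for all nonnegative real scores.

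A *derivation* is a tree of gate occurrences. It starts at the output and continues to one input of each max gate and to both inputs of each sum gate. It *derives* $D$ if the variables at its leaves are exactly the $f_v(D_v)$ with $D_v\ne\emptyset$, each occurring once. For a gate $g$, let $H(g)$ be the set of nodes $v$ such that some variable $f_v(\cdot)$ has a path to $g$.

For $T\subseteq V$, the *$T$-hybrid* of $D$ and $D'$ takes the parent sets of the nodes in $T$ from $D$ and all others from $D'$. The following facts are standard in the study of tropical circuits.

**Lemma 2.1.** *A circuit that solves PT$_\le$ has the following properties.*

1. *Every derivation derives a polytree, and every connected polytree on $V$ of in-degree at most $k$ has a derivation.*
2. *If derivations of $D$ and $D'$ both use $g$, then the $H(g)$-hybrid of $D$ and $D'$ is a polytree.*
3. *Suppose a derivation of $D$ continues from $g$ to its input $g'$. If $g$ is a sum gate with other input $g''$, then $H(g)\setminus H(g')=H(g'')$. If $g$ is a max gate, then the nodes of $H(g)\setminus H(g')$ have no parents in $D$.*

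*Proof.* The output is the maximum, over derivations, of the sum of the leaves. Multiplying all scores by a number that tends to infinity shows that the circuit remains correct when its constants are replaced by zero.

Give score one to the variables of some derivation and zero to all others. The optimum is then at least the number of variable leaves. Hence these variables are distinct and occur together in a polytree, so they describe a polytree themselves. If we instead give score one to the variables of a connected polytree $D$, then some derivation contains all of them. It derives $D$, because no arc can be added to $D$. This proves (1).

The part of a derivation below an occurrence of $g$ may be replaced by any other way of continuing from $g$. For each $v\in H(g)$, some such way contains a variable of $v$. By (1), no variable of $v$ can therefore occur outside that part. So the part below $g$ supplies exactly the nonempty parent sets of the nodes in $H(g)$. This gives (2) and the claim about max gates. The same replacement shows that $H(g')$ and $H(g'')$ are disjoint at a sum gate. ∎

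We also use the standard entropy estimates

$$\binom Nt\ge\frac{2^N e^{-4(t-N/2)^2/N}}{N+1},\qquad \binom{n}{t_1,t_2,t_3}\ge\frac{\prod_i (n/t_i)^{t_i}}{(n+1)^2}.\tag{1}$$

All constants hidden in asymptotic notation are absolute.

## 3 Upper Bounds

Our upper bounds use the traversal of Harviainen et al. (2026), which visits the smallest subtree first. We only analyze it more closely.

**Theorem 3.1.** *For $2\le k<n$, we have $C(n,k)\le 2^n n^{O(k\log_k n)}$ and $C(n,k)\le3^n n^{O(\sqrt n)}$.*

*Proof.* A state is a pair $(S,B)$ with $B\subseteq S\subseteq V$. The nodes in $S$ are discovered, and those in $B$ still wait for a parent set.

**Dynamic programming.** A move assigns a parent set $P$ with $|P|\le k$ to a node $v$ and gains $f_v(P)$. There are two kinds of moves.

- (i) If $v\in B$ and $P\cap S=\emptyset$, move to $(S\cup P,\,(B\setminus\{v\})\cup P)$.
- (ii) If $B=\emptyset$, $v\notin S$, and $|P\cap S|\le1$, move to $(S\cup P\cup\{v\},\,P\setminus S)$.

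Each move increases $|S\setminus B|$. For any collection of permitted moves, the best gain on a route from $(\emptyset,\emptyset)$ to $(V,\emptyset)$ is therefore computed with $O(1)$ gates per move.

**Correctness.** A move adds a star that meets $S$ in at most one node, so every route builds a polytree.

Conversely, we build a given polytree $D$ so that the arcs chosen so far connect the discovered nodes within each component of $D$. Let $a(u)$ be the number of ancestors of $u$ in $D$, counting $u$ itself. Keep $B$ as a stack, and push the newly discovered parents in decreasing order of $a$.

If $B\neq\emptyset$, apply (i) to the top node. It has no parent in $S$, since the arc from such a parent would close a cycle. If $B=\emptyset$, then $S$ is closed under taking parents. In a partly discovered component, some $v\notin S$ then has a parent in $S$, and only one, so we apply (ii) to $v$. If no component is partly discovered, we apply (ii) to any $v\notin S$.

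**Size.** Consider a state on this route with $B\ne\emptyset$. There are nodes $u_0,\dots,u_q$ such that $u_0$ was treated by the latest move of kind (ii), each $u_i$ is a parent of $u_{i-1}$, and $u_q$ is on top of the stack. The rest of the stack consists of $j_i\le k-1$ other parents of $u_{i-1}$, for $i=1,\dots,q$.

The order of the stack gives $a(u_{i-1})\ge(j_i+1)a(u_i)$, so $\prod_i(j_i+1)\le n$. By concavity, $j_i\le(k-1)\log_k(j_i+1)$. Hence
$$|B|\le1+(k-1)\log_k n .$$
There are $2^n n^{O(k\log_k n)}$ moves between states that obey this bound, which proves the first claim.

In a move of kind (i) on our route, the nodes of $B$ have disjoint ancestor sets, each of size at least $a(v)>|P|$. Thus every move on the route satisfies $\min\{|B|,|P|\}\le\sqrt n$. A move is specified by $v$, by $P\cap S$, and by the partition of $V$ into $S\setminus B$, $B$, $P\setminus S$, and the rest. One of the two middle parts has size at most $\sqrt n$, so $3^n n^{O(\sqrt n)}$ moves suffice. ∎

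## 4 Hard Polytrees

In this section we define the hard polytrees and bound how many of them can share a gate. Throughout, $n$ exceeds a sufficiently large absolute constant and $2\le k\le n^{0.04}$. Put

$$\kappa=\max\{1,\lfloor (k-1)/2\rfloor\},\quad b=2\kappa+1,\quad h=\lfloor 0.04\log_b n\rfloor,\quad \rho=\kappa h,\quad J=\lceil n^{0.08}\rceil .$$

Since $\kappa\ge k/4$, $b\le\max\{3,k\}\le k^2$, and $h\ge1$, we have

$$\tfrac1{400}\,k\log_k n\le\rho\le b^h\le n^{0.04}.\tag{2}$$

We build a tree $\tau$ with all arcs directed toward its root. Its vertices are called *positions*, and each position other than the root has exactly one child.

A *bush of height $0$* is a directed path on $J+1$ positions. A *bush of height $i$* joins $b$ bushes of height $i-1$. For $k\ge3$, their roots become the parents of a new root. For $k=2$, two of the three roots become the parents of a new position, which together with the third root forms the parent set of a new root. A bush of height $h$ has $s\le(J+2)b^h\le2n^{0.12}$ positions.

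The tree $\tau$ has $n$ positions. It consists of a directed path ending at the root, called the *spine*, and $\lceil n^{0.58}\rceil$ bushes of height $h$. It is divided into $\lceil n^{0.58}\rceil$ *blocks* whose sizes differ by at most one. Each block consists of a stretch of the spine and one bush, whose root is an additional parent of a position in that stretch. Thus $\tau$ has in-degree at most $k$. Each block is connected and has at most $2n^{0.42}$ positions, and the bushes together have $m\le3n^{0.7}$ positions.

The first lemma says that a bush cannot be traversed in small steps without a large boundary.

**Lemma 4.1.** *Let $I_0\subseteq\dots\subseteq I_L$ be sets of positions with $|I_{t+1}\setminus I_t|\le J$. If a bush of height $i$ lies in $I_L\setminus I_0$, then for some $t$ at least $\kappa i+1$ of its arcs have exactly one end in $I_t$.*

*Proof.* For $i=0$, take the first $I_t$ that meets the path. It cannot contain the whole path.

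For $i>0$, induction gives times $t_1\le\dots\le t_b$ for the $b$ smaller bushes. Let $t=t_{\kappa+1}$. Each of the first $\kappa$ bushes has a position in $I_t$, and each of the last $\kappa$ has a position outside $I_t$. Pair these positions and take the undirected paths between them. The $\kappa$ paths share no arcs with each other or with the middle bush. Each contains an arc with exactly one end in $I_t$, and the middle bush contains $\kappa(i-1)+1$ more. ∎

A *labeling* is a bijection $\pi$ from the positions to $V$. It turns $\tau$ into a connected polytree $D_\pi$. For a set $\mathcal R$ of labelings, put $\mu(\mathcal R)=|\mathcal R|/n!$. We call $\mathcal R$ *$T$-compatible* if the $T$-hybrid of $D_\pi$ and $D_{\pi'}$ is a polytree for all $\pi,\pi'\in\mathcal R$. This property is unchanged when $T$ is replaced by its complement.

For the next three lemmas, fix $T$ and a $T$-compatible set $\mathcal R$. Color the nodes of $T$ red and the others blue.

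A node is a *cut* of $\pi$ if its color differs from that of its child in $D_\pi$. It is a *spine cut* or a *bush cut* according to its position. Deleting the outgoing arcs of all cuts splits $D_\pi$ into monochromatic *pieces*. Each piece has a unique sink, which is a cut or the root.

For a cut $x$, let $\mathrm{down}_\pi(x)$ be the sink of the piece that contains the child of $x$. The directed path from $x$ to $\mathrm{down}_\pi(x)$ is the *link* of $x$. All its arcs have heads of the color opposite to $x$. The link is therefore present in every hybrid that takes the parent sets of that color from $D_\pi$.

A *trace* of $\pi$ is a sequence $(y_0,\dots,y_j)$ of distinct nodes in which $y_0$ is the root and each later $y_i$ is a cut with $\mathrm{down}_\pi(y_i)\in\{y_0,\dots,y_{i-1}\}$.

**Lemma 4.2.** *Let $\pi,\pi'\in\mathcal R$. Suppose $(y_0,\dots,y_j,x)$ is a trace of $\pi$ and $(y_0,\dots,y_j)$ is a trace of $\pi'$. Then $x$ lies in no piece of $\pi'$ whose sink is among $y_0,\dots,y_j$.*

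*Proof.* By symmetry, let $x$ be blue. Take the red parent sets from $D_\pi$ and the blue ones from $D_{\pi'}$. For $i\ge1$, this hybrid contains the $\pi$-link of $y_i$ if $y_i$ is blue, and its $\pi'$-link if $y_i$ is red. By induction, every $y_i$ has a directed path to $y_0$.

The hybrid also contains the $\pi$-link of $x$. So it has a path from $x$ to $y_0$ whose second node is red. If $x$ lay in the piece of $\pi'$ with sink $y_i$, that piece would be blue and present in the hybrid. As $x\ne y_i$, there would also be a path from $x$ to $y_0$ whose second node is blue. A polytree cannot contain both paths. ∎

The *word* of $\pi$ is the sequence $\mathbf x=(x_0,\dots,x_c)$ that lists the root and then the spine cuts, in order of distance from the root. Its colors alternate, and each of its nonempty prefixes is a trace. We call the piece with sink $x_j$ the $j$-th *spine piece*.

Let $\mathcal W$ be the set of words of labelings in $\mathcal R$, and let $\mathcal W_c$ consist of those with $c$ cuts. Given $x_0,\dots,x_{j-1}$, let $N_j$ be the set of nodes $x$ such that $(x_0,\dots,x_{j-1},x)$ is a prefix of a word in $\mathcal W$. For $\mathbf x\in\mathcal W_c$ and $1\le j\le c$, define

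$$Z_j=N_j\cup N_{j+2}\cup N_{j+4}\cup\cdots,$$

with indices up to $c$. The nodes of $Z_j$ have the color of $x_j$ and include $x_j,x_{j+2},\dots$. Lemma 4.2 gives the following property.

> $(\ast)$ In every labeling of $\mathcal R$ with word $\mathbf x$, the set $Z_j$ is disjoint from the spine pieces $0,\dots,j-1$.

Thus $x_j$ must appear before the rest of $Z_j$, which will cost a factor of about $1/|Z_j|$. The next lemma shows that these factors make long words rare.

**Lemma 4.3.** *For every $c\ge0$,*
$$\sum_{\mathbf x\in\mathcal W_c}\ \prod_{j=1}^c\frac1{|Z_j|}\le n^3\cdot0.99^{\lfloor c/4\rfloor}.$$

*Proof.* Fix $x_0$. For $j=1,\dots,c$, draw $x_j$ uniformly from $N_j$, and stop if $N_j$ is empty. A word of $\mathcal W_c$ that starts with $x_0$ is drawn with probability $\prod_j1/|N_j|$.

Form $\lfloor c/4\rfloor$ groups of indices $\{j,\dots,j+3\}$, for $j=1,5,9,\dots$. Call a group *steady* if its four nodes are drawn and
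$$|N_i\mathbin\triangle N_{i+2}|\le|N_i|/10\qquad\text{for both } i=j \text{ and } i=j+1 .$$
Let $u$ be the number of groups that are not steady.

**Many groups are not steady.** Let $\mathrm{Out}(x)$ be the set of nodes that directly follow $x$ in some word of $\mathcal W$. We cannot have both $y\in\mathrm{Out}(x)$ and $x\in\mathrm{Out}(y)$. Indeed, the link from $y$ to $x$ and the link from $x$ to $y$ would have heads of different colors, and would form a directed cycle in a hybrid.

Consider the group starting at $j$, and condition on $x_0,\dots,x_j$. This fixes $A=N_j$ and $B=N_{j+1}$, which we may assume are nonempty. Define
$$A^*=\{x\in A:|\mathrm{Out}(x)\cap B|\ge0.9|B|\},\qquad B^*=\{y\in B:|\mathrm{Out}(y)\cap A|\ge0.9|A|\}.$$
Counting pairs in $A\times B$ gives $|A^*|/|A|+|B^*|/|B|\le10/9$.

We have $N_{j+2}\subseteq\mathrm{Out}(x_{j+1})$ and $N_{j+3}\subseteq\mathrm{Out}(x_{j+2})$. A steady group therefore has $x_{j+1}\in B^*$ and $x_{j+2}\in A^*\cup(N_{j+2}\setminus A)$. If $|B^*|\le\frac59|B|$, the first event has probability at most $5/9$. Otherwise $|A^*|\le\frac59|A|$. Then, for every $x_{j+1}$ with $|A\mathbin\triangle N_{j+2}|\le|A|/10$, the second event has probability at most $(\frac59+\frac1{10})/\frac9{10}<\frac34$.

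Each group is thus steady with probability at most $3/4$, whatever happened in earlier groups. It follows that
$$\mathbb E[0.96^u]\le(\tfrac34+\tfrac14\cdot0.96)^{\lfloor c/4\rfloor}=0.99^{\lfloor c/4\rfloor}.$$

**Each such group lowers the weight.** Take a word of $\mathcal W_c$ and a group that is not steady, and let $i$ be an index that violates the condition. Both $N_i$ and $N_{i+2}$ are subsets of $Z_i$. If both had size at least $0.96|Z_i|$, their symmetric difference would have size at most $0.08|Z_i|\le|N_i|/12$. Hence
$$\frac{|N_i|}{|Z_i|}\cdot\frac{|N_{i+2}|}{|Z_{i+2}|}\le0.96\,\frac{|Z_i|}{|Z_{i+2}|}.$$
The ratios $|Z_i|/|Z_{i+2}|$ are at least one, and their product over all $i\le c-2$ telescopes to at most $n^2$. Therefore $\prod_j|N_j|/|Z_j|\le n^2\,0.96^u$.

The words starting with $x_0$ thus contribute at most $n^2\,\mathbb E[0.96^u]$. Summing over $x_0$ completes the proof. ∎

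We now come to the central estimate. Each spine cut costs a constant factor, and each bush cut costs a power of $n$.

**Lemma 4.4.** *Let $d=\big||T|-n/2\big|\le n/6$. The labelings of $\mathcal R$ with exactly $c$ spine cuts and $r$ bush cuts have measure at most*
$$2^{-n}\,n^6\,e^{4d^2/n}\cdot e^{-c/1000}\,n^{-r/20}.$$

*Proof.* Fix $\mathbf x\in\mathcal W_c$, and consider the labelings of $\mathcal R$ with word $\mathbf x$ and $r$ bush cuts.

**Choosing the bush cuts.** Divide the set $X$ of bush cuts into layers $X_1,\dots,X_s$, some possibly empty. The layer $X_1$ contains the bush cuts $x$ with $\mathrm{down}(x)$ in $\mathbf x$, and $X_{i+1}$ contains those with $\mathrm{down}(x)\in X_i$. List each layer according to a fixed order of $V$. Then $\mathbf x$ followed by $X_1,\dots,X_{i-1}$ is a trace, and every node of $X_i$ extends it.

Given $X_1,\dots,X_{i-1}$, fix one of the labelings under consideration that has these layers, say $\pi'$. By Lemma 4.2, every possible $X_i$ avoids the spine pieces of $\pi'$. The nodes outside those pieces lie in bushes that contain a cut of $\pi'$, so there are at most $rs$ of them. The number of possible sets $X$ is therefore at most
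$$\sum_{r_1+\dots+r_s=r}\ \prod_{i=1}^s\binom{rs}{r_i}=\binom{rs^2}{r}\le(es^2)^r .$$
There are at most $m^r$ ways to assign positions to the nodes of $X$. Fix $X$ and these positions.

**Encoding the other nodes.** The positions of the bush cuts determine which positions belong to spine pieces. Order the latter by walking along the spine from the root, listing each spine position and then those of them that lie in the bush attached to it, if any. Append the remaining positions that do not hold a node of $X$, in a fixed order.

Reading a labeling in this order gives a list of $V\setminus X$. The spine pieces appear in it one after another, each beginning with its sink. Split the list into its red and blue sublists.

At most $n$ labelings give the same pair of sublists. Indeed, for $j\le c-2$, the $j$-th spine piece runs in its sublist from $x_j$ to just before $x_{j+2}$. If we are also told the size of piece $c-1$ (when $c\ge1$), we know the positions of all cuts. This determines the color of every position, and the sublists then determine the labeling.

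**Counting the sublists.** Both color classes have at least $n/3$ nodes, and $r\le m\le n/12$. So there are at most $|T|!\,(n-|T|)!\,(4/n)^r$ pairs of orders of the red and blue nodes outside $X$.

By $(\ast)$, the node $x_j$ comes first among $Z_j\setminus X$ in its sublist. Also $Z_{j+2}\subseteq Z_j\setminus\{x_j\}$. In a uniformly random order, conditioning on the first element of a set leaves the order of its other elements uniform. Hence the fraction of pairs that satisfy all $c$ conditions is $\prod_j1/|Z_j\setminus X|$.

Suppose that $c'$ of the nodes $x_1,\dots,x_c$ and $r'$ of the nodes of $X$ are red. If $x_j$ is the $i$-th last of these $c'$ nodes, then $|Z_j\setminus X|\ge i$, and so $|Z_j|/|Z_j\setminus X|\le(i+r')/i$. The product of these bounds is $\binom{c'+r'}{r'}$. Multiplying by the corresponding bound for blue gives
$$\prod_j\frac1{|Z_j\setminus X|}\le\binom{c+r}{r}\prod_j\frac1{|Z_j|}.$$

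**Summing up.** Sum over $\mathbf x$ using Lemma 4.3 and divide by $n!$. The measure in question is at most
$$\binom n{|T|}^{-1}n^4\cdot0.99^{\lfloor c/4\rfloor}\binom{c+r}{r}\Big(\frac{4es^2m}{n}\Big)^r.$$
The binomial theorem gives $\binom{c+r}r\le1.001^c\,1001^r$. Further, $0.99^{\lfloor c/4\rfloor}1.001^c\le2e^{-c/1000}$. Since $s^2m/n\le12n^{-0.06}$, we have $4004\,es^2m/n\le n^{-1/20}$ for large $n$. The claim now follows from (1). ∎

A circuit might try to skip the expensive states by joining two large partial solutions at once. The last lemma of this section handles such steps.

**Lemma 4.5.** *Let $T_1,T_2,T_3$ partition $V$, with $J<|T_i|\le n/2+2\sqrt n$ for each $i$. If $\mathcal R$ is $T_i$-compatible for each $i$, then $\mu(\mathcal R)\le2^{-n}n^{-\rho}$.*

*Proof.* Let $T_3$ be the smallest part, and put $z=|T_3|$ and $M=\binom n{|T_1|,|T_2|,|T_3|}$. Since $z>n^{0.08}$ and $\rho\le n^{0.04}$, it suffices to prove $\mu(\mathcal R)\le2^{-n}e^{-\Omega(z)}$.

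**Case $z\le n^{0.9}$.** Both $|T_1|$ and $|T_2|$ are within $z+2\sqrt n$ of $n/2$. Lemma 4.4 applies to each with $4d^2/n\le8z^2/n+32=o(z)$. Sum its bound over the at most $n^2$ pairs $(c,r)$ with $c+r\ge z/100$. This shows that the labelings with at least $z/100$ cuts for $T_1$ or for $T_2$ have measure at most $2^{-n}e^{-\Omega(z)}$.

For any other labeling, the assignment of positions to the three parts is determined by the part of the root and two sets of fewer than $z/100$ cut positions. There are at most $3n^{z/50}$ such assignments, and each accounts for measure at most $1/M$. By (1),
$$M=\binom nz\binom{n-z}{|T_1|}\ge n^{z/10}\,2^n e^{-O(z)},$$
which settles this case.

**Case $z>n^{0.9}$.** List the spine nodes in order from the root, and split this list into three sublists according to the parts. We claim that, within $\mathcal R$, the sublists determine the list.

Suppose that $\pi$ and $\pi'$ have the same sublists, and that at the first spine position where they differ, $\pi$ has $x$ and $\pi'$ has $y$. Each is the next unused node of its sublist. They thus belong to different parts, say $x\in A$ and $y\in B$. Call the third part $E$.

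The list of $\pi$ has a stretch from $x$ to $y$ with no node of $B$ before $y$. The list of $\pi'$ has a stretch from $y$ to $x$ with no node of $A$ before $x$. Each stretch is a directed path from its last node to its first, and the heads of its arcs are its nodes other than the last.

If the first stretch avoids $E$, all its heads lie in $A$. The $A$-hybrid of $D_\pi$ and $D_{\pi'}$ then contains both stretches, and hence a directed cycle. The same argument applies if the second stretch avoids $E$. Otherwise both stretches contain the next unused node $w$ of $E$. In $\pi'$, all heads between $y$ and $w$ lie in $B$. In $\pi$, no head between $w$ and $y$ lies in $B$. So the $B$-hybrid of $D_{\pi'}$ and $D_\pi$ has a directed cycle. This proves the claim.

Now encode a labeling by recording the part of each bush position and an order of each $T_i$. This order lists the spine nodes first, and then the bush nodes according to a fixed order of positions. By the claim, the encoding is injective on $\mathcal R$, so $\mu(\mathcal R)\le3^m/M$.

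We have $n/z\ge3$, and $n/|T_i|\ge2e^{-4/\sqrt n}$ for $i=1,2$. Hence (1) gives $M\ge2^n(3/2)^ze^{-4\sqrt n}/(n+1)^2$. Since $m\le3n^{0.7}=o(z)$, the bound follows. ∎

## 5 Lower Bounds

We begin with the simple case of unbounded in-degree. As in the reductions of Grüttemeier et al. (2021) and Harviainen et al. (2026), a common parent forces the remaining parents to be disjoint.

**Theorem 5.1.** *For $n\ge4$, we have $C(n,n-1)\ge3^{n-4}/6$. Hence $C(n,n-1)=3^{n+o(n)}$.*

*Proof.* Fix nodes $p,v_1,v_2,v_3$. For each of the $3^{n-4}$ ordered partitions $(P_1,P_2,P_3)$ of the other nodes, with empty parts allowed, give $v_i$ the parents $P_i\cup\{p\}$. This is a connected polytree with three variables. Its derivation contains a sum gate whose two inputs supply one variable each. Record this gate and the ordered pair of nodes to which the two variables belong.

If partitions $(P_i)$ and $(P_i')$ have the same record, then by Lemma 2.1 we may replace any single $P_i$ by $P_i'$ and still have a polytree. Thus $P_i'$ is disjoint from the other two sets $P_j$, since a common node would close a cycle through $p$. So $P_i'\subseteq P_i$ for all $i$, and the partitions are equal. Each gate occurs in at most six records, which gives the lower bound. The upper bound is Theorem 3.1. ∎

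We now prove the main result.

**Theorem 5.2.** *There are constants $\gamma>0$ and $n_0$ such that, for all $n\ge n_0$ and $2\le k\le n^{1/25}$,*
$$C(n,k)\ge2^n\,n^{\gamma k\log_k n}.$$
*Hence $C(n,k)=2^n n^{\Theta(k\log_k n)}$ in this range.*

*Proof.* Take a circuit that solves PT$_\le$. For each labeling $\pi$, fix a derivation of $D_\pi$ and follow it from the output to a leaf. At each sum gate, continue to an input $g'$ with the larger $|H(g')|$. We call this sequence of gates the *chain* of $\pi$. Along the chain, the sets $H(g)$ shrink from $V$ to a set of size at most one.

Call the interval $[\,n/2-2\sqrt n,\ n/2-\sqrt n\,]$ the *window*. We say that $\pi$ is *caught* in either of the following situations.

- It is caught at a gate $g$ of its chain if $|H(g)|$ lies in the window and, for $T=H(g)$, it has at least $\rho\ln n$ spine cuts or at least $\rho$ bush cuts.
- It is caught at a step of its chain from $g$ to $g'$ if the interval $[\,|H(g')|,|H(g)|\,]$ meets the window and has length greater than $J$.

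**Every labeling is caught.** Suppose $\pi$ is not caught at any step. Take the gates of its chain with $|H(g)|$ in the window, and write their sets $\pi^{-1}(H(g))$ in increasing order as $I_0\subseteq\dots\subseteq I_L$. Consecutive sets differ by at most $J$ positions, and $|I_L\setminus I_0|\ge\sqrt n-2J\ge\sqrt n/2$.

If $\pi$ is caught at the gate of $I_0$ or of $I_L$, we are done. Otherwise these two gates together give fewer than $2\rho(1+\ln n)\le n^{0.05}$ cuts. The blocks that contain such a cut cover at most $2n^{0.47}<\sqrt n/2$ positions. So some block meets $I_L\setminus I_0$ and contains no cut for either gate. Being connected, it lies entirely in $I_L\setminus I_0$. Lemma 4.1, applied to its bush, gives a gate in the window with more than $\rho$ bush cuts, and $\pi$ is caught there.

**A gate catches few labelings.** By Lemma 2.1, the labelings caught at $g$ form an $H(g)$-compatible set. Apply Lemma 4.4 with $d\le2\sqrt n$, and sum over the at most $n^2$ pairs $(c,r)$ with $c\ge\rho\ln n$ or $r\ge\rho$. The measure of this set is at most $2^{-n}n^{9-\rho/1000}$.

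**A step catches few labelings.** Suppose that some labeling is caught at the step from $g$ to $g'$. Put
$$T_1=H(g'),\qquad T_2=H(g)\setminus H(g'),\qquad T_3=V\setminus H(g).$$
By Lemma 2.1, the labelings caught at this step form a $T_1$-compatible and $T_3$-compatible set. The set is also $T_2$-compatible. At a sum gate, $T_2=H(g'')$ for the other input $g''$. At a max gate, the nodes of $T_2$ have no parents in any of these polytrees.

Next, $|T_2|\le|T_1|$. At a sum gate this follows from the choice of $g'$. At a max gate it holds because $\tau$ has at most $m+1$ positions without parents, while $|H(g)|\ge n/2-2\sqrt n$. Consequently
$$J<|T_2|\le|T_1|\le n/2-\sqrt n\qquad\text{and}\qquad 2\sqrt n\le|T_3|\le n/2+2\sqrt n .$$
By Lemma 4.5, the step catches measure at most $2^{-n}n^{-\rho}$.

**Size.** The set of all labelings has measure one, and at most two steps leave each gate. The circuit therefore has at least $\frac13\,2^n n^{\rho/1000-9}$ gates. By (2), $\rho\ge\frac1{400}k\log_kn$. Since $k\log_k n\ge\ln n$, the factor $\frac13n^{-9}$ is absorbed for large $n$. The matching upper bound is Theorem 3.1. ∎

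## 6 Conclusion

We showed that pure dynamic programming for polytrees of in-degree $k$ takes $2^n n^{\Theta(k\log_k n)}$ operations when $2\le k\le n^{1/25}$. In this model, learning a polytree with two parents per node is harder than learning an unrestricted Bayesian network by a superpolynomial factor. The result is asymptotic, and we made no attempt to optimize its constants.

It remains open to determine the overhead above $2^n$ for larger $k$, and how the base rises from $2$ to $3$ as $k$ becomes linear in $n$. Additive scores would need a different argument, because a circuit can then split one parent set between several subcomputations. Finally, our bounds do not cover algorithms that subtract or branch on the scores. They show that a running time of $2^n|\mathcal I|^{O(1)}$ for arbitrary real scores would have to use such additional operations.
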